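# An asymptotic $\frac{6+\sqrt2}{8}$-approximation algorithm for Euclidean Max TSP in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the weight of a maximum cycle cover a tour can be guaranteed to retain in a Euclidean space of unrestricted dimension. As the number of points grows, the worst-case ratio tends to $\frac{6+\sqrt2}{8}\approx0.9268$ along multiples of four, and a deterministic $O(n^3)$ algorithm attains this guarantee asymptotically for all $n$. In $\ell_p$, $1\le p\le2$, the constant is $(3+2^{-1/p})/4$. In Euclidean dimension $d\ge2$, for even $n\ge16$, the worst relative gap is of order $n^{-2/(d+1)}$.

**Keywords:** Approximation algorithms, maximum traveling salesman problem, cycle cover, high-dimensional geometry.

## 1 Introduction

Let $V$ consist of $n$ points of $\mathbb R^d$, not necessarily distinct, and fix $1\le p<\infty$. The edge $(u,v)$ has weight $w(u,v)=\|u-v\|_p$, and $w(F)$ is the total weight of an edge set $F$. Max TSP asks for a heaviest *tour* (Hamiltonian cycle) on $V$, whose weight we call $opt$. The dimension is part of the input. Our algorithms need only $p$ and the distances, and we count arithmetic operations at unit cost.

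A *cycle cover* is a collection of vertex-disjoint cycles, each with at least three edges, that covers $V$. A maximum weight cycle cover can be found in $O(n^3)$ time [4], and it weighs at least $opt$.

Kostochka and Serdyukov [6] showed that, in any metric, a cycle cover $\mathcal C$ whose cycles have at least $K$ edges yields a tour of weight at least $(1-\frac1{2K})w(\mathcal C)$. With $K=3$ this is a $\frac56$-approximation. Hassin and Rubinstein [5] brought in a maximum matching and reached $\frac78-O(1/\sqrt n)$ in expectation. Kowalik and Mucha [7] obtained $\frac78$ deterministically.

The Euclidean problem is NP-hard for $d\ge3$ [1]. Serdyukov [10] solved it with relative error $c_dn^{-2/(d+1)}$, and Shenmaier [11] showed that greedy patching has vanishing relative error when the doubling dimension is $o(\log n)$. For unrestricted dimension we know of no published guarantee above $\frac78$.

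We ask what the best constant in the theorem of Kostochka and Serdyukov becomes when the metric is Euclidean. For $1\le p\le2$ we compute a tour $T$ with
$$w(T)\ge\Big(\frac{3+2^{-1/p}}4-O\Big(\frac{\log n}n\Big)\Big)w(\mathcal C),$$
where $\mathcal C$ is a maximum cycle cover, and we show that the leading constant cannot be increased. For $p=2$ it equals $\frac{6+\sqrt2}8$. In a general metric the worst covers consist of triangles. Here they consist of 4-cycles, and the main step of the proof shows that odd cycles are cheaper to join than their length suggests.

For $p=2$ we also find the best asymptotic constant for every fixed $K$:

| $K$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| any metric [6] | 0.8333 | 0.8750 | 0.9000 | 0.9167 |
| Euclidean | 0.9268 | 0.9268 | 0.9487 | 0.9512 |

For $2<p<\infty$ we determine the constant only for even $K$. Together with a recent algorithm for triangle-free 2-matchings [2], this still gives a guarantee above $\frac78$. The last section treats the dependence on the dimension.

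## 2 Patching a few cycles

A cover with $o(n)$ cycles is almost as good as a tour. We use this fact in the form given by Shenmaier [11, Lemma 1].

**Lemma 1** *In any metric on $n$ points, a cycle cover $\mathcal C$ with $r+1$ cycles can be turned into a tour of weight at least $(1-r/n)w(\mathcal C)$.*

**Proof:** Let $(a,b)$ be a lightest edge of the current cover, and let $(c,e)$ be an edge of another cycle. There are two ways to replace these edges by two edges that join the cycles. By the triangle inequality the four candidate edges weigh at least $2w(c,e)$. The better way therefore loses at most $w(a,b)$, which is at most a $1/n$ fraction of the current weight. Repeat this $r$ times. ∎

## 3 The method of Kostochka and Serdyukov in $\ell_p$

The method deletes an edge from each cycle and links the resulting paths. With random orientations of the paths, the links recover half of the deleted weight [5]. We choose the orientations instead, and recover the fraction
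$$\gamma=\min\{2^{-1/p},\,2^{1/p-1}\}.$$
The procedure is shown in Figure 1. Comparing the directions of the deleted edges is an idea of Serdyukov [10], who applied it to nearly parallel edges.

```
Orient
input   Disjoint cycles C_1,...,C_s, where C_1 contains a lightest edge.
returns One cycle through all their vertices.
begin
  if s = 1 return C_1.
  Delete a lightest edge (u_i,v_i) from each C_i.
  for i = 1,...,s-1:
    Exchange the names u_{i+1} and v_{i+1} if this increases
    w(v_i,u_{i+1}) + w(u_i,v_{i+1}).
  end for
  T'  := the paths and the edges (v_i,u_{i+1}), indices modulo s.
  T'' := the paths and the edges (u_i,v_{i+1}), indices modulo s.
  return the heavier of T' and T''.
end Orient
```
Figure 1: Algorithm Orient

**Lemma 2** *Let $1\le p<\infty$. Given cycles with $n$ vertices in total, Orient returns a cycle of weight at least*
$$\sum_{i=1}^s\Big(1-\frac{1-\gamma}{|C_i|}-\frac1n\Big)w(C_i).$$

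**Proof:** Assume $s\ge2$. Clarkson's inequalities [3] give
$$\|a+b\|^p+\|a-b\|^p\le\gamma^{-p}(\|a\|^p+\|b\|^p).$$
Take $a=(x+y)/2$ and $b=(x-y)/2$, and let $M=\max\{\|x+y\|,\|x-y\|\}$. Then
$$\frac{\|x\|+\|y\|}2\le\Big(\frac{\|x\|^p+\|y\|^p}2\Big)^{1/p}\le\frac M{2\gamma}.\tag1$$

Put $x_i=v_i-u_i$, $b_i=\|x_i\|$ and $a_i=w(v_i,u_{i+1})+w(u_i,v_{i+1})$. By the triangle inequality,
$$a_i\ge\|x_i+x_{i+1}\|.\tag2$$
Exchanging $u_{i+1}$ and $v_{i+1}$ reverses $x_{i+1}$. So after the loop, (1) and (2) give $a_i\ge\gamma(b_i+b_{i+1})$ for $i<s$. For the closing pair, (2) gives $a_s\ge b_s-b_1\ge\gamma(b_s+b_1)-2b_1$. Hence
$$\frac{w(T')+w(T'')}2=\sum_i\Big(w(C_i)-b_i+\frac{a_i}2\Big)\ge\sum_i\big(w(C_i)-(1-\gamma)b_i\big)-b_1.$$
Finally, $b_i\le w(C_i)/|C_i|$ and $b_1\le\frac1n\sum_iw(C_i)$. ∎

**Corollary 1** *For fixed $1\le p<\infty$ and $\varepsilon>0$, Max TSP in $\ell_p$ has a polynomial time $(\frac{3+\gamma}4-\varepsilon)$-approximation in arbitrary dimension.*

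**Proof:** Bosch-Calvo, Grandoni, Kobayashi and Noguchi [2] give a polynomial time approximation scheme for the heaviest triangle-free subgraph with degrees at most 2. For $n\ge4$ it supplies disjoint paths and cycles of total weight at least $(1-\varepsilon/2)opt$, where every cycle has at least four edges.

Concatenate the paths, including isolated vertices, into one path $P$. If $P$ has at least four vertices, close it into a cycle and apply Orient to all the cycles. Otherwise apply Orient to the given cycles and, if $P$ is nonempty, replace a lightest edge of the result by a detour through $P$. By Lemma 2 we keep a fraction $\frac{3+\gamma}4-O(1/n)$ of the weight. Instances with $n=O(1/\varepsilon)$ are solved by enumeration. ∎

## 4 Improving the bound for odd cycles

For a Euclidean cover by triangles, Lemma 2 gives only about $0.9024\,w(\mathcal C)$. We do better by letting the other cycles influence which edge is deleted.

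Throughout this section $1\le p\le2$, so that $\gamma=2^{-1/p}$. Define
$$h(\varphi)=1-(1+\cos\varphi)^{-1/p},\qquad
\lambda_k=\begin{cases}(1-\gamma)/k&k\text{ even},\\ h(\pi/k)/k&k\text{ odd}.\end{cases}$$
Fix an odd $K\ge3$ and write $\lambda=\lambda_K$. Note that $\lambda K<1$.

We list the vertices of the $i$-th $K$-cycle in cyclic order as $x^i_1,\dots,x^i_K$, with subscripts modulo $K$. The next lemma compares the $k$-th edges of several cycles with the links that could replace them.

**Lemma 3** *For any $m$ cycles of length $K$, let*
$$L_k=\Big(\frac1m\sum_iw(x_k^i,x_{k+1}^i)^p\Big)^{1/p},\qquad G_k=\Big(\frac1{m^2}\sum_{i,j}w(x_k^i,x_{k+1}^j)^p\Big)^{1/p}.$$
*Then $\min_k(L_k-G_k)\le\lambda\sum_kL_k$.*

**Proof:** By Schoenberg's theorem [8], for $1\le p\le2$ every finite subset of $\ell_p$ has a map $f$ into a Euclidean space with $|f(x)-f(y)|^2=\|x-y\|_p^p$. Let $z_k$ be the mean of $f(x_k^1),\dots,f(x_k^m)$. Let $\xi_k$ be the concatenation of the $m$ vectors $(f(x^i_k)-z_k)/\sqrt m$. Expanding the squares gives
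$$L_k^p=|z_k-z_{k+1}|^2+|\xi_k-\xi_{k+1}|^2,\qquad G_k^p=|z_k-z_{k+1}|^2+|\xi_k|^2+|\xi_{k+1}|^2.$$

We may assume that $D=\min_k(L_k-G_k)$ is positive. Then $\langle\xi_k,\xi_{k+1}\rangle<0$ for every $k$, so the angle $\varphi_k$ between $\xi_k$ and $-\xi_{k+1}$ is defined and lies in $[0,\pi/2)$. Moreover,
$$L_k^p-G_k^p=2|\xi_k||\xi_{k+1}|\cos\varphi_k\le G_k^p\cos\varphi_k.$$
It follows that $D\le L_k-G_k\le h(\varphi_k)L_k$.

Since $K$ is odd, the sequence $\xi_1,-\xi_2,\xi_3,\dots,\xi_K,-\xi_1$ has consecutive angles $\varphi_1,\dots,\varphi_K$. It ends opposite to where it starts, so $\sum_k\varphi_k\ge\pi$.

On $[0,\pi/2)$ the function $1+\cos\varphi$ is concave and decreasing. Thus $(1+\cos\varphi)^{-1/p}$ is convex, increasing and less than 1, and $1/h$ is convex and increasing. Jensen's inequality now gives
$$\sum_kL_k\ge D\sum_k\frac1{h(\varphi_k)}\ge\frac{DK}{h(\pi/K)}=\frac D\lambda.\qquad∎$$

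We apply this to cycles with almost equal edge weights. Fix $0<\varepsilon\le\frac1{10}$, and put $m=\lceil\varepsilon^{-2}\rceil$ and $N=m^{2K+1}$. Let $\mathcal C$ be a cycle cover of weight $W>0$.

To each $K$-cycle of $\mathcal C$ of weight at least $W/n^2$ we assign a *type* $(B,t_1,\dots,t_K)$:

- $B$ is the largest number of the form $2^jW/n^2$, with $j$ an integer, that does not exceed the weight of the cycle.
- $t_k$ is the weight of the $k$-th edge, rounded down to a multiple of $\varepsilon B$.

An edge weighs at most half as much as its cycle, hence less than $B$. So there are at most $(2\log_2n+1)(1+1/\varepsilon)^K$ types.

**Lemma 4** *Among any $N$ cycles of one type, some $m$ can be merged into a single cycle that keeps at least a fraction $1-\lambda-4\varepsilon$ of their weight. They can be found in time depending only on $K$ and $\varepsilon$.*

**Proof:** Let $t=\sum_kt_k$ and $\tau_k=t_k-\lambda t-2\varepsilon B$. For distinct cycles $i$ and $j$, write $i\to_kj$ if $w(x^i_k,x^j_{k+1})\ge\tau_k$.

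We first show that any $m$ of the cycles include a pair with $i\to_kj$ for some $k$. Lemma 3 gives an index $k$ with
$$G_k\ge t_k-\lambda(t+K\varepsilon B)>\tau_k+\varepsilon B.$$
Suppose that $w(x^i_k,x^j_{k+1})<\tau_k$ whenever $i\ne j$. Then $\tau_k>0$. The terms with $i=j$ make up a $1/m$ fraction of all terms, and each is less than $B$. Minkowski's inequality gives $G_k\le\tau_k+Bm^{-1/p}\le\tau_k+\varepsilon B$, a contradiction.

Next we find a long chain, using the labeling from Seidenberg's proof of the Erdős–Szekeres theorem [9]. Number the cycles $1,\dots,N$. Give a pair $i<j$ the color $(k,+)$ if $i\to_kj$, and the color $(k,-)$ if $j\to_ki$. A pair may get several colors or none. Label $j$ with $2K$ numbers, one for each color: the largest size of an increasing sequence ending at $j$ whose consecutive pairs all have that color.

The two members of a colored pair have different labels. If all entries of all labels were below $m$, then $m$ cycles would share a label, contrary to the previous paragraph. Reversing a sequence if necessary, we obtain an index $k$ and distinct cycles with
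$$i_1\to_ki_2\to_k\dots\to_ki_m.$$

Delete the $k$-th edge of each of these cycles. Add the $m-1$ links $(x_k^{i_a},x_{k+1}^{i_{a+1}})$ and the closing edge $(x_k^{i_m},x_{k+1}^{i_1})$. The result is one cycle. Since $\tau_k<B\le m\varepsilon B$, the loss is at most
$$m(t_k+\varepsilon B)-(m-1)\tau_k=m(\lambda t+3\varepsilon B)+\tau_k\le m(\lambda t+4\varepsilon B).$$
Each of the $m$ cycles weighed at least $\max\{t,B\}$, which proves the bound. ∎

The complete algorithm is shown in Figure 2.

```
Geometric(K, ε)
input   A cycle cover C in l_p, 1 <= p <= 2, whose cycles have
        at least K edges, K odd.
returns A tour.
begin
  Step 1
    Compute the type of every K-cycle of weight at least w(C)/n^2.
  Step 2
    while some type has N remaining K-cycles:
      Merge m of them by Lemma 4.
    end while
    R := the remaining K-cycles that have a type.
  Step 3
    Join all cycles outside R, if any, by Algorithm Orient.
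  Step 4
    Patch the resulting cover into a tour T by Lemma 1.
  return T.
end Geometric
```
Figure 2: Algorithm Geometric

**Theorem 1** *Let $1\le p\le2$, and fix an odd $K\ge3$ and $0<\varepsilon\le\frac1{10}$. If all cycles of $\mathcal C$ have at least $K$ edges, then Algorithm Geometric returns a tour with*
$$w(T)\ge\Big(1-\max\{\lambda_K+5\varepsilon,\ \lambda_{K+1}\}-O\Big(\frac{\log n}n\Big)\Big)w(\mathcal C).$$
*The implied constant depends only on $K$ and $\varepsilon$.*

**Proof:** Fewer than $N$ cycles of each type remain, so $r=|R|=O(\log n)$. We may assume that $n\ge6$ and $Kr\le n/2$, since otherwise the error term makes the claim vacuous. Step 3 then handles at least $n/2$ vertices. Its cycles are of three kinds, and we bound their terms in Lemma 2.

- An original cycle with at least $K+1$ edges contributes at least a fraction $1-\lambda_{K+1}-2/n$ of its weight.
- A cycle made in Step 2 has $Km\ge1/\varepsilon$ edges. It contributes at least a fraction $(1-\varepsilon-2/n)(1-\lambda_K-4\varepsilon)\ge1-\lambda_K-5\varepsilon-2/n$ of the weight of the cycles it replaced.
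- The $K$-cycles without a type weigh at most $W/n$ in total, and their terms are nonnegative.

Step 3 leaves $R$ intact, and Step 4 loses at most a fraction $r/n$. The claim follows, with error term $(r+3)/n$. ∎

**Theorem 2** *For $1\le p\le2$ and in any dimension, a deterministic $O(n^3)$ algorithm finds a tour $T$ with*
$$w(T)\ge\Big(\frac{3+2^{-1/p}}4-O\Big(\frac{\log n}n\Big)\Big)w(\mathcal C),$$
*where $\mathcal C$ is a maximum cycle cover, so that $w(\mathcal C)\ge opt$. The implied constant is absolute.*

**Proof:** Compute $\mathcal C$ and run Geometric with $K=3$ and $\varepsilon=1/500$. Computing $\mathcal C$ dominates the running time. With $x=1/p$,
$$\lambda_4-\lambda_3=\tfrac13(2/3)^x-\tfrac142^{-x}-\tfrac1{12}.$$
This function is concave on $[\frac12,1]$, because $\frac13(\ln\frac32)^2(4/3)^x<\frac14(\ln2)^2$ there. It exceeds $0.012$ at both endpoints. Hence $\lambda_3+5\varepsilon<\lambda_4$, and Theorem 1 applies with $1-\lambda_4=(3+2^{-1/p})/4$. ∎

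The implied constant is very large, and we have not tried to reduce it.

## 5 The constants are best possible

**Theorem 3** *Let $s\ge2$ and $k\ge3$. In each case below there is an instance with $n=ks$ points and a maximum cycle cover $\mathcal C$ made of $k$-cycles such that:*

*(a) for $1\le p<\infty$ and even $k$, $\ opt\le(1-\frac{1-\gamma}k)w(\mathcal C)$;*

*(b) for $p=2$ and odd $k$, $\ opt\le(1-\lambda_k)w(\mathcal C)$.*

**Proof:** We construct $s$ groups of $k$ points. Each group carries a $k$-cycle whose edges all have the largest weight $\Delta$ in the instance, so these cycles form a maximum cover. Points of different groups are at distance $\rho\Delta$, where $\rho<1$. A tour has at least $s$ edges between groups, and therefore $opt\le(1-\frac{1-\rho}k)w(\mathcal C)$.

For (a), group $i$ consists of $k/2$ copies of each of $y_i$ and $-y_i$. If $p\ge2$, take distinct coordinate vectors as the $y_i$, which gives $\rho=2^{1/p-1}$. If $p\le2$, take distinct rows of a Hadamard matrix, which gives $\rho=2^{-1/p}$.

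For (b), take regular $k$-gons inscribed in unit circles about the origin, in mutually orthogonal planes. The longest chords of each polygon form a $k$-cycle and have length $2\cos\frac\pi{2k}$. Points of different polygons are at distance $\sqrt2$. Thus $\rho=(1+\cos\frac\pi k)^{-1/2}$. ∎

Part (a) with $k=4$ matches Theorem 2. In that instance $w(\mathcal C)$ is also twice the weight of a maximum matching, so the second upper bound used in [5] does not help.

Lemma 2 and Theorems 1 and 3 show that, for every fixed $K\ge3$, the best asymptotic Euclidean replacement for $1-\frac1{2K}$ is
$$1-\max\{\lambda_K,\lambda_{K+1}\}.$$

Theorem 2 needs some restriction on $p$. Let each group consist of the three permutations of $(1,-1,-1)$, placed on its own three coordinates. Then $\rho=3^{1/p}/2$ and $opt/w(\mathcal C)\le\frac23+\frac163^{1/p}$, which is less than $\frac{3+\gamma}4$ for $p\ge3$. We leave open the best constant for covers with triangles when $2<p<\infty$.

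## 6 Dependence on the dimension

Let $g(n,d)$ be the supremum of $1-opt/w(\mathcal C)$ over Euclidean instances of $n$ points in $\mathbb R^d$, where $\mathcal C$ is a maximum cycle cover and $w(\mathcal C)>0$. The upper bound below is Serdyukov's argument [10], written for cycle covers with an absolute constant. The lower bound shows that no comparison with $w(\mathcal C)$ can improve his exponent.

**Theorem 4** *For $d\ge2$ and even $n\ge16$,*
$$\tfrac1{384}\,n^{-2/(d+1)}\le g(n,d)\le25\,n^{-2/(d+1)}.$$

**Proof:** Write $\delta=n^{-2/(d+1)}$, so that $\delta^{-(d-1)/2}=n\delta$.

*Upper bound.* Let $\theta=12\sqrt\delta$. If $\theta>1$ then $25\delta>\frac16$, and the bound follows from [6]. Otherwise take a maximal $\theta$-separated subset of the unit sphere. The balls of radius $\theta/2$ about its points have disjoint interiors and lie in a shell of width $\theta$. So it has at most $2d(1+2/\theta)^{d-1}\le(12/\theta)^{d-1}=n\delta$ points.

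In the notation of Lemma 2, assign each cycle to a point $y$ of this set with $\langle x_i,y\rangle\ge(1-\theta^2/2)b_i$. Join the cycles assigned to each $y$ as in Orient, but without exchanging names. By (2), every pair, including the closing one, satisfies $a_i\ge(1-\theta^2/2)(b_i+b_{i+1})$. The total loss is at most $\frac{\theta^2}2\sum_ib_i\le24\delta\,w(\mathcal C)$. At most $n\delta$ cycles remain, and Lemma 1 loses at most a further fraction $\delta$.

*Lower bound.* Let $s=\lceil n\delta/8\rceil$. By volume, a maximal $\sqrt\delta$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $n\delta$ points. Choose $z_1,\dots,z_s$ from it, and let $y_i$ be the unit vector in the direction $(z_i,1)$.

The vectors $(z_i,1)$ and $(z_j,1)$ have norms at most $\sqrt2$ and span a parallelogram of area at least $|z_i-z_j|$. So for $i\ne j$ the angle between $y_i$ and $y_j$ has squared sine at least $\delta/4$. The angle between $y_i$ and the coordinate vector $e_1$ has squared sine at least $\frac12$.

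For $i=1,\dots,s$, group $i$ consists of two copies of each of $\pm y_i/\delta$. Group 0 consists of the other $n-4s\ge4$ points, divided equally between $\pm e_1$.

If $u$ and $v$ form an angle $\alpha$, the *deficit* of the edge $(u,v)$ is
$$|u|+|v|-|u-v|=\frac{2|u||v|(1+\cos\alpha)}{|u|+|v|+|u-v|}\ge\frac14\min\{|u|,|v|\}\sin^2\alpha.$$
The weight of any cycle cover equals $2\sum_v|v|$ minus the deficits of its edges. Alternating between opposite points in each group gives a cover with no deficit. Since $n\le8s/\delta$,
$$w(\mathcal C)=2(n-4s)+8s/\delta\le24s/\delta.$$
Every edge between groups has deficit at least $\frac1{16}$, and a tour has more than $s$ such edges. Therefore $w(\mathcal C)-opt\ge s/16\ge\frac\delta{384}w(\mathcal C)$. ∎
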